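# Better-than-Random Permutations for SGD: How Short Is the Proof?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajput, Lee and Papailiopoulos showed that well-chosen permutations make SGD faster than random ones in two settings. In one dimension, some sequence of permutations gives exponential convergence. On quadratics, reversing the order in every second epoch (FlipFlop) accelerates the three standard shuffling schemes. We give short, self-contained proofs of both results, with the original hypotheses and step sizes. The first follows from the chain rule and a covering of one interval by two images of itself. The three FlipFlop theorems follow from a single estimate, proved by summation by parts. The same estimate improves the $1/K^3$ term for incremental gradient descent to $1/K^4$.

## 1 Introduction

Consider the finite sum problem

$$\min_x F(x):=\frac1n\sum_{j=1}^n f_j(x).$$

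Permutation-based SGD runs for $K$ epochs with a constant step size $\alpha$. Each epoch selects a permutation $\sigma$ of $\{1,\dots,n\}$ and, starting from the current point $x_0$, computes

$$x_i=x_{i-1}-\alpha\nabla f_{\sigma_i}(x_{i-1}),\qquad i=1,\dots,n.$$

Incremental Gradient Descent (IGD) keeps one given permutation throughout. Single Shuffle (SS) keeps one uniformly random permutation, and Random Reshuffle (RR) draws an independent one in each epoch. The FlipFlop version of a scheme follows it in odd epochs, and in even epochs runs through the preceding permutation backwards.

Rajput, Lee and Papailiopoulos (2022), henceforth RLP, asked whether one can do better than random permutations. Their positive answer has two parts: exponential convergence in one dimension (their Theorem 1), and acceleration by FlipFlop on quadratics (their Theorems 4–6). Either can be regarded as the main theorem, so we reprove both. We do not revisit their lower bounds.

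| FlipFlop with | Rate in RLP | Epochs required in RLP | Rate here, for $K\gtrsim\kappa$ |
|---|---|---|---|
| RR | $\frac1{n^2K^2}+\frac1{nK^5}$ | $\kappa+\sqrt{n\kappa}$ | $\frac1{n^2K^2}+\frac1{nK^5}$ (Thm. 3) |
| SS | $\frac1{n^2K^2}+\frac1{nK^4}$ | $\kappa^{3/2}+\kappa^2/n$ | $\frac1{n^2K^2}+\frac1{nK^4}$ (Thm. 2) |
| IGD | $\frac1{n^2K^2}+\frac1{K^3}$ | $\kappa$ | $\frac1{n^2K^2}+\frac1{K^4}$ (Thm. 2) |

*Table 1: Mean squared error on strongly convex quadratics with condition number $\kappa$. Constants and logarithms are omitted.*

**Our Contributions:** In one dimension (Theorem 1) we keep the plan of RLP, which is to find a run that ends exactly at the minimizer and couple every other run to it. Each step of that plan now takes a few lines. Their lemma confining the iterates of all permutation-based methods is not needed. Their integral estimate for contraction becomes the chain rule, their repeated restart argument becomes a one-line induction, and their three-case backward construction becomes one inclusion of intervals.

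For FlipFlop, RLP prove the SS and RR bounds through nine lemmas. These use second-order expansions of matrix products, a vector Hoeffding–Serfling inequality, and a matrix inequality of Ahn et al. (2020). IGD receives a separate proof. We derive all three results from one bound (Theorem 2), which rests on two elementary lemmas and uses none of these tools. One more lemma, not needed for the original statements, removes the condition $K\gtrsim\sqrt n$ for RR (Theorem 3).

**Notation:** We write $x^{(k)}$ for the iterate after $k$ epochs, so $x^{(0)}$ is the initialization. Norms are Euclidean for vectors and spectral for matrices. For a random vector, $\|X\|_{\rm rms}:=(\mathbb E\|X\|^2)^{1/2}$. The symbol $\widetilde O$ hides logarithms and problem parameters other than $n$ and $K$.

## 2 Related Work

Safran and Shamir (2020) proved the lower bounds for plain RR, SS and IGD against which FlipFlop is measured. After RLP, Lu et al. (2022) constructed good permutations by balancing gradients, and Cha et al. (2023) sharpened the lower bounds for arbitrary permutations. Emmanouilidis (2027) surveys the area.

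Reversal has since been combined with anchored extragradient (Chae et al., 2024), with momentum (Shaw and Whalley, 2025), and with averaging of epoch maps (Nguyen et al., 2026). These works study modified algorithms and explain the gain through expansions in the step size. For the statements considered here, the original proofs of RLP are the only ones we know of.

Several of our ingredients are borrowed. The reference points $u_i$ of Section 3 and their second moment bound are used by Mishchenko et al. (2020). Such partial sums also appear in Lemma 5 of RLP and in Li (2026). The affine recursion over pairs of epochs is that of RLP. Lemma 1 adapts the energy argument for successive subspace correction (Xu, 1992; see also Oswald and Zhou, 2015). Lemma 3 applies the transposition coupling of Nagaraj et al. (2019) to matrix products. The covering argument is the one familiar from expansions in non-integer bases (Rényi, 1957). All of these are proved below in the form we need.

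## 3 Preliminaries

The following three assumptions hold throughout.

**Assumption 1 (Convexity).** Every $f_j$ is convex.

**Assumption 2 (Smoothness).** Every $\nabla f_j$ is $L$-Lipschitz.

**Assumption 3 (Strong convexity).** The mean $F$ is $\mu$-strongly convex.

Put $\kappa:=L/\mu\ge1$ and $h:=n\alpha$. Let $x^*$ be the minimizer of $F$. In all proofs we translate so that $x^*=0$. Define

$$g_j:=\nabla f_j(x^*),\qquad G^*:=\max_j\|g_j\|,$$

and note that $\sum_jg_j=0$. For a permutation $\sigma$, let

$$u_i:=-\alpha\,(g_{\sigma_1}+\dots+g_{\sigma_i}),\qquad\text{so that}\quad u_0=u_n=0. \tag{1}$$

This closed walk is the path an epoch would take from the minimizer if all gradients were frozen there. Both main proofs compare the true epoch with it. We sketch the arguments in the next two sections and give complete proofs in the appendices.

## 4 Exponential Convergence on the Line

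In this section the $f_j$ are functions of one real variable.

**Assumption 4 (Lipschitz second derivatives).** Every $f_j''$ exists and is $L_H$-Lipschitz.

**Theorem 1.** *Suppose Assumptions 1–4 hold. Fix $D\ge G^*/(2L)$ and set*

$$G=G^*+2DL,\qquad \alpha=\frac{\mu}{8n(L^2+L_HG)},\qquad C=\frac{\mu^2}{16(L^2+L_HG)}.$$

*For every $K$ there is a sequence of $K$ permutations such that, for all initializations with $|x^{(0)}-x^*|\le D$,*

$$|x^{(K)}-x^*|\le (D+3n\alpha G^*)\,e^{-3CK/2}.$$

Taking $D=\max\{|x^{(0)}-x^*|,\,G^*/(2L)\}$ gives Theorem 1 of RLP. That theorem has the same step size and the larger bound $(D+4n\alpha G)e^{-CK}$.

**Proof sketch.** An epoch is an increasing map with slope at least $7/8$, and it contracts near the minimizer. Comparison with the walk (1) shows that one sorted order moves the minimizer weakly to the right and the other weakly to the left. Since neither map shrinks lengths by much, their two images of a suitable interval containing $0$ cover that interval. We can therefore run backwards from $0$ for $K$ epochs without leaving it. Every other run with the same permutations is attracted to this one.

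## 5 Reversed Permutations on Quadratics

The dimension is now arbitrary.

**Assumption 5.** Every $f_j$ is a quadratic function.

**Theorem 2.** *Suppose Assumptions 1–3 and 5 hold, $hL\le1/4$, and every even epoch reverses the preceding permutation. Set $\nu=1/\sqrt n$ if the permutation of each odd epoch is uniformly distributed, with any dependence between epochs. Otherwise set $\nu=1$. Then for every $k\ge0$,*

$$\|x^{(k)}-x^*\|_{\rm rms}\le e^{-h\mu\lfloor k/2\rfloor}\|x^{(0)}-x^*\|+\kappa G^*h\Big(\frac1n+3\nu hL\Big).$$

To read off rates, fix a constant $c\ge6$, let $K$ be even, and take

$$\alpha=\frac{c\log(nK)}{\mu nK},\qquad K\ge4c\kappa\log(nK). \tag{2}$$

Then $hL\le1/4$ and $h=\widetilde O(1/K)$. For $k\in\{K-1,K\}$ the exponential factor is at most $e^{1/4}(nK)^{-3}$, so

$$\mathbb E\|x^{(k)}-x^*\|^2=\widetilde O\Big(\frac1{n^2K^2}+\frac{\nu^2}{K^4}\Big). \tag{3}$$

We include both values of $k$ because the statements in RLP carry the epoch index $K-1$, while their proofs use $K$. The hypotheses of each of their three theorems imply (2), and the conclusions follow from (3):

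- **SS (their Theorem 4).** Here $c=10$ and $K\ge80\kappa^{3/2}\log(nK)\max\{1,\sqrt\kappa/n\}$. With $\nu^2=1/n$, (3) is the claimed rate.
- **RR (their Theorem 5).** Here $c=10$ and $K\ge55\kappa\log(nK)\max\{1,\sqrt{n/\kappa}\}$, which forces $K^2\ge n$. With $\nu^2=1/n$, (3) is then $\widetilde O(1/(n^2K^2))$, which implies the claimed rate.
- **IGD (their Theorem 6).** Here $c=6$ and $K\ge36\kappa\log(nK)$. With $\nu=1$, (3) is the claimed rate with $1/K^4$ in place of $1/K^3$.

Under the original hypothesis for RR, the term $1/(nK^5)$ never dominates. The next theorem extends the rate to the regime where it does.

**Theorem 3.** *Suppose Assumptions 1–3 and 5 hold, $hL\le1/4$, and $K$ is even. Then FlipFlop with RR satisfies*

$$\mathbb E\|x^{(K)}-x^*\|^2\le e^{-h\mu K/2}\|x^{(0)}-x^*\|^2+(\kappa G^*h)^2\Big(\frac{513}{n^2}+\frac{8\mu L^2h^3}{n}\Big).$$

*Under (2) with $c=10$, this is $\widetilde O\big(\frac1{n^2K^2}+\frac1{nK^5}\big)$.*

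### 5.1 Proof sketch

Let $S_i:=\alpha\nabla^2f_{\sigma_i}$. A pair of epochs is an affine map $x\mapsto Nx+z$ with $\|N\|\le1-h\mu$, so the error settles at no more than about $\|z\|/(h\mu)$.

The forward epoch follows the walk (1) and meets $f_{\sigma_i}$ near $u_{i-1}$, where it deviates from the walk by $-S_iu_{i-1}$. The backward epoch follows the negated walk in reverse. It meets $f_{\sigma_i}$ near $-u_i$ and deviates by $+S_iu_i$. These deviations almost cancel. The points $u_{i-1}$ and $u_i$ differ by one step, which produces the term $1/n$ in Theorem 2. The matrices that carry the two deviations to the end of the pair differ by at most $2hL$, which produces the term $\nu hL$.

For Theorem 3 we also use that exchanging two entries of $\sigma$ barely changes these matrices. This makes $Nz$ nearly centered.

## 6 Conclusion and Future Work

Both positive results of RLP can be read from the walk of frozen gradients. In one dimension, its sign controls the direction of an epoch's error. On quadratics, reversal negates the walk and cancels the leading error. Our proof of Theorem 1 uses the Lipschitz constant $L_H$ only to obtain strict contraction, and it would be interesting to know whether Assumption 4 can be dropped. We have also not treated FlipFlop with step sizes much larger than $1/(nL)$.

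## References

- K. Ahn, C. Yun and S. Sra. SGD with shuffling: optimal rates without component convexity and large epoch requirements. *NeurIPS*, 2020.
- J. Cha, J. Lee and C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. *ICML*, 2023.
- J. Chae, C. Yun and D. Kim. Stochastic extragradient with flip-flop shuffling & anchoring: provable improvements. *NeurIPS*, 2024.
- K. Emmanouilidis. Random reshuffling: general analysis and improved rates. arXiv:2612.42798, 2027.
- J. Li. Centered permutation prefixes for SGD with random reshuffling: sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578, 2026.
- Y. Lu, W. Guo and C. De Sa. GraB: finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.
- K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.
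- D. Nagaraj, P. Jain and P. Netrapalli. SGD without replacement: sharper rates for general smooth convex functions. *ICML*, 2019.
- L. M. Nguyen, D. T. Phan and J. Kalagnanam. Learning to shuffle: block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260, 2026.
- P. Oswald and W. Zhou. Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. *Linear Algebra and its Applications*, 2015.
- S. Rajput, K. Lee and D. Papailiopoulos. Permutation-based SGD: is random optimal? *ICLR*, 2022. arXiv:2102.09718.
- A. Rényi. Representations for real numbers and their ergodic properties. *Acta Math. Acad. Sci. Hungar.*, 1957.
- I. Safran and O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.
- L. Shaw and P. A. Whalley. Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274, 2025.
- J. Xu. Iterative methods by space decomposition and subspace correction. *SIAM Review*, 1992.

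## A Proof of Theorem 1

Since $\mu\le L$ and $G^*\le2DL$, the choice of step size gives

$$hL\le\tfrac18,\qquad hL_HG\le\tfrac\mu8,\qquad hG^*\le\tfrac D4,\qquad C=\tfrac{h\mu}2.$$

The step $\phi_j(x):=x-\alpha f_j'(x)$ has derivative in $[1-\alpha L,1]$. Hence it is increasing, and $|\phi_j(x)|\le|x|+\alpha G^*$. The iterates of any epoch therefore satisfy

$$|x_i|\le|x_0|+hG^*. \tag{4}$$

### A.1 The slope of an epoch

Let $T=\phi_{\sigma_n}\circ\dots\circ\phi_{\sigma_1}$. By the chain rule and $(1-\alpha L)^n\ge1-hL$,

$$T'(x_0)=\prod_{i=1}^n\big(1-\alpha f_{\sigma_i}''(x_{i-1})\big)\in\big[\tfrac78,1\big]\qquad\text{for all }x_0. \tag{5}$$

Suppose $|x_0|\le3D$. By (4), all $|x_i|\le4D$, so the gradients used in the epoch have size at most $G^*+4DL\le2G$. Thus $|x_i-x_0|\le2hG$, and Assumption 4 gives $f_{\sigma_i}''(x_{i-1})\ge f_{\sigma_i}''(x_0)-\mu/4$. Applying $1-t\le e^{-t}$ in (5), and using $F''\ge\mu$, we get

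$$T'(x_0)\le e^{-hF''(x_0)+h\mu/4}\le e^{-3C/2}\qquad\text{for }|x_0|\le3D. \tag{6}$$

### A.2 Two orders that move in opposite directions

Let $T_+$ be the epoch map of an order in which the $g_{\sigma_i}$ are nonincreasing. They sum to zero, so all $u_i\le0$. Start the epoch at $x_0=u_0=0$. If $x_{i-1}\ge u_{i-1}$, then monotonicity of $\phi_{\sigma_i}$ and of $f_{\sigma_i}'$ gives

$$x_i\ge u_{i-1}-\alpha f_{\sigma_i}'(u_{i-1})\ge u_{i-1}-\alpha f_{\sigma_i}'(0)=u_i.$$

By induction, $p:=T_+(0)\ge u_n=0$. For the opposite order, with epoch map $T_-$, all these inequalities reverse, and $q:=T_-(0)\le0$.

Reflecting the line replaces $(p,q)$ by $(-q,-p)$, so we may assume $p\ge|q|$. By (4), $p\le hG^*\le D/4$.

### A.3 Covering and coupling

Let $J=[0,3p]$. By (5), $T_-(3p)\ge q+2p\ge p$ and $T_+(3p)\ge p+2p$. The intermediate value theorem then gives

$$J=[0,p]\cup[p,3p]\subseteq T_-(J)\cup T_+(J).$$

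Set $y^{(K)}=0$. For $k=K,\dots,1$, choose $y^{(k-1)}\in J$ that is mapped to $y^{(k)}$ by $T_-$ or $T_+$, and use the corresponding order in epoch $k$. These choices do not involve $x^{(0)}$.

Now run the same permutations from any $x^{(0)}\in[-D,D]$. By (5), the distance $|x^{(k)}-y^{(k)}|$ never exceeds its initial value, which is at most $D+3p$. Hence $|x^{(k)}|\le D+6p\le3D$, and both runs start every epoch in $[-3D,3D]$. By (6) and the mean value theorem,

$$|x^{(K)}|=|x^{(K)}-y^{(K)}|\le(D+3p)e^{-3CK/2}\le(D+3hG^*)e^{-3CK/2}.\qquad\blacksquare$$

## B Proof of Theorem 2

Write $\nabla f_j(x)=A_jx+g_j$, where $0\preceq A_j\preceq LI$ and $\sum_jA_j\succeq n\mu I$. Consider a pair of epochs that uses $\sigma$ and then its reverse. Define

$$S_i:=\alpha A_{\sigma_i},\qquad B_i:=I-S_i,\qquad P:=B_n\cdots B_1,$$

$$Q_i:=B_n\cdots B_{i+1},\qquad V_i:=B_1\cdots B_{i-1},$$

with empty products equal to $I$. The $B_i$ are symmetric, $\|B_i\|\le1$ and $\|S_i\|\le\alpha L$.

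A step on $f_{\sigma_i}$ is the map $x\mapsto B_ix-\alpha g_{\sigma_i}$. So the forward epoch is $x\mapsto Px+w$ and the backward epoch is $x\mapsto P^\top x+w'$, where

$$w=-\alpha\sum_{i=1}^nQ_ig_{\sigma_i},\qquad w'=-\alpha\sum_{i=1}^nV_ig_{\sigma_i}. \tag{7}$$

The pair is the map $x\mapsto Nx+z$, with $N:=P^\top P$ and $z:=P^\top w+w'$. We use two lemmas, proved below under the hypotheses of the theorem.

**Lemma 1.** *For every permutation, $\|N\|=\|P\|^2\le1-h\mu$.*

**Lemma 2.** *We have $\|w\|_{\rm rms}\le\nu h^2LG^*$ and $\|z\|_{\rm rms}\le\zeta:=h^2LG^*\big(\frac1n+2\nu hL\big)$.*

The triangle inequality for $\|\cdot\|_{\rm rms}$, which requires no independence, gives

$$\|x^{(2m+2)}\|_{\rm rms}\le(1-h\mu)\|x^{(2m)}\|_{\rm rms}+\zeta.$$

Summing the geometric series,

$$\|x^{(2m)}\|_{\rm rms}\le e^{-h\mu m}\|x^{(0)}\|+\frac{\zeta}{h\mu}=e^{-h\mu m}\|x^{(0)}\|+\kappa G^*h\Big(\frac1n+2\nu hL\Big).$$

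Since $\|P\|\le1$, one more forward epoch adds at most $\|w\|_{\rm rms}\le\kappa G^*h\cdot\nu hL$. This proves the theorem for both parities of $k$. $\blacksquare$

### B.1 Proof of Lemma 1

Take a unit vector $v_0$. Put $v_i:=B_iv_{i-1}$, $a_i:=\|S_i^{1/2}v_{i-1}\|$ and $a:=(a_1,\dots,a_n)$. Because $\|S_i\|\le1/4$,

$$\|v_{i-1}\|^2-\|v_i\|^2=2a_i^2-\|S_iv_{i-1}\|^2\ge\tfrac74a_i^2.$$

Summing over $i$ gives $\|Pv_0\|^2\le1-\frac74\|a\|^2$.

To bound $\|a\|$ from below, write $v_0=v_{i-1}+\sum_{j<i}S_jv_{j-1}$. Since $\|S_i^{1/2}S_j^{1/2}\|\le\alpha L$,

$$\|S_i^{1/2}v_0\|\le a_i+\alpha L\sum_{j<i}a_j\le a_i+\alpha L\sqrt n\,\|a\|.$$

Take the Euclidean norm over $i$ and use $\sum_iS_i\succeq h\mu I$. This yields $\sqrt{h\mu}\le(1+hL)\|a\|\le\frac54\|a\|$. Therefore $\|Pv_0\|^2\le1-\frac74\cdot\frac{16}{25}h\mu\le1-h\mu$. $\blacksquare$

### B.2 Proof of Lemma 2

We first check that

$$\|u_i\|_{\rm rms}\le\nu hG^*. \tag{8}$$

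For $\nu=1$ this is the triangle inequality. If $\sigma$ is uniform and $j\ne l$, then $\sum_mg_m=0$ gives

$$\mathbb E\langle g_{\sigma_j},g_{\sigma_l}\rangle=-\frac{\sum_m\|g_m\|^2}{n(n-1)}\le0.$$

Hence $\mathbb E\|u_i\|^2\le i(\alpha G^*)^2\le(hG^*)^2/n$, which is (8).

Now substitute $-\alpha g_{\sigma_i}=u_i-u_{i-1}$ in (7) and sum by parts. There are no boundary terms, since $u_0=u_n=0$. Using $Q_{i-1}-Q_i=-Q_iS_i$ and $V_i-V_{i+1}=V_iS_i$, we obtain

$$w=-\sum_{i=1}^nQ_iS_iu_{i-1},\qquad w'=\sum_{i=1}^nV_iS_iu_i.$$

The first identity and (8) give $\|w\|_{\rm rms}\le n\cdot\alpha L\cdot\nu hG^*$, as claimed. Combining both identities with $u_{i-1}=u_i+\alpha g_{\sigma_i}$ gives

$$z=\sum_{i=1}^n(V_i-P^\top Q_i)S_iu_i-\alpha\sum_{i=1}^nP^\top Q_iS_ig_{\sigma_i}.$$

The product $P^\top Q_i$ consists of $V_i$ followed by fewer than $2n$ further factors $B_j$. Deleting one factor changes such a product by at most $\alpha L$ in norm, so $\|V_i-P^\top Q_i\|\le2hL$. By (8),

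$$\|z\|_{\rm rms}\le n\cdot2hL\cdot\alpha L\cdot\nu hG^*+n\alpha^2LG^*=\zeta.\qquad\blacksquare$$

## C Proof of Theorem 3

We keep the notation of Appendix B, with $\nu=1/\sqrt n$.

**Lemma 3.** *Let $M(\sigma)=B_{i_1}\cdots B_{i_r}$, where $i_1,\dots,i_r$ is a fixed list in which no index occurs more than four times. If $\sigma$ is uniform, then $\|\mathbb E[M(\sigma)g_{\sigma_i}]\|\le8\alpha LG^*$ for every $i$.*

By (7),

$$Nz=-\alpha\sum_{i=1}^n(NP^\top Q_i+NV_i)g_{\sigma_i}.$$

Lemma 3 applies to each of these $2n$ products, so $\|\mathbb E[Nz]\|\le\beta:=16h^2LG^*/n$.

Put $\rho:=h\mu\le1/4$. For a fixed $x$, the symmetry of $N$ and Lemmas 1 and 2 give

$$\mathbb E\|Nx+z\|^2\le(1-\rho)^2\|x\|^2+2\beta\|x\|+\zeta^2\le(1-\rho)\|x\|^2+\frac{2\beta^2}{\rho}+\zeta^2,$$

where we used $2\beta\|x\|\le\frac\rho2\|x\|^2+2\beta^2/\rho$. Under RR, the permutation of each pair is independent of the point where that pair starts. We can therefore iterate over the $K/2$ pairs:

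$$\mathbb E\|x^{(K)}\|^2\le e^{-\rho K/2}\|x^{(0)}\|^2+\frac{2\beta^2}{\rho^2}+\frac{\zeta^2}{\rho}.$$

The theorem follows, because

$$\frac{2\beta^2}{\rho^2}=(\kappa G^*h)^2\,\frac{512}{n^2},\qquad\frac{\zeta^2}{\rho}\le(\kappa G^*h)^2\,h\mu\Big(\frac2{n^2}+\frac{8h^2L^2}{n}\Big).\qquad\blacksquare$$

### C.1 Proof of Lemma 3

Let $\sigma^{ij}$ be $\sigma$ with the entries in positions $i$ and $j$ exchanged. It is again uniform, so $\mathbb E[M(\sigma)g_{\sigma_i}]=\mathbb E[M(\sigma^{ij})g_{\sigma_j}]$ for every $j$. Averaging over $j$ and using $\sum_jg_{\sigma_j}=0$,

$$\mathbb E[M(\sigma)g_{\sigma_i}]=\frac1n\sum_{j=1}^n\mathbb E\big[(M(\sigma^{ij})-M(\sigma))\,g_{\sigma_j}\big].$$

The exchange alters at most eight factors of $M$, each by $\alpha\|A_{\sigma_i}-A_{\sigma_j}\|\le\alpha L$. All factors have norm at most one, so $\|M(\sigma^{ij})-M(\sigma)\|\le8\alpha L$. Together with $\|g_{\sigma_j}\|\le G^*$, this proves the lemma. $\blacksquare$
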